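# EFFICIENT BANDWIDTH SELECTION ON AN UNKNOWN MANIFOLD BY BANDWIDTH PERTURBATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bandwidth perturbation method of Li, Wang, Peng, and Wang (2023) regresses kernel density estimates on the squared bandwidth. This regression sees the sample only through distances, so we ask whether the method needs to know the space on which the data lie. Consider a positive $C^s$ density on an unknown closed $C^{s+1}$ submanifold of dimension $d$, with $s>\max(2,d/4)$, and a smooth radial kernel. From pairwise distances we estimate the asymptotically optimal bandwidth at the relative rate $n^{-1/2}+n^{-4(s-2)/(4s+d)}$. This rate is minimax even when the manifold is known. For $s>2+d/4$, the same holds for the exact minimizer of the mean integrated squared error among small bandwidths. For $s>4+d/4$, our selectors are asymptotically normal and attain the efficiency bound for a known manifold, without being given $s$ or $d$.

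## 1 INTRODUCTION

Kernel density estimators are often applied to data with many coordinates but few degrees of freedom, such as images, molecular configurations, or the output of a simulation with a handful of random inputs. A common model places such data on an unknown manifold of dimension $d$. A radial kernel estimator can still be computed, and its error is governed by $d$ (Ozakin and Gray 2009). Choosing its bandwidth is harder. Least-squares cross-validation integrates over the sample space and plug-in rules differentiate along it, so both presuppose that this space is known.

On the line, bandwidth selection for the mean integrated squared error (MISE) is well understood. Sheather and Jones (1991) obtain the relative rate $n^{-5/14}$, Hall et al. (1991) obtain $n^{-1/2}$, and Fan and Marron (1992) find the best constant. The limits imposed by finite smoothness come from Bickel and Ritov (1988) and Birgé and Massart (1995). On a known sphere, cross-validation has the rate $n^{-d/(2d+8)}$ (Chacón et al. 2026). On a general known manifold, Lee et al. (2026) find the limit of the rescaled cross-validated bandwidth, and Chaubet and Divol (2025) estimate regular functionals of a density efficiently.

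For an unknown manifold, the closest work is Berenfeld and Hoffmann (2021). Their Lepski rule attains the pointwise density estimation rate up to a logarithm, but it does not estimate the optimal bandwidth. We know of no earlier convergence rate for the bandwidth itself in this setting.

Li et al. (2023) estimate $f''$ on the line by perturbing the bandwidth and fitting a regression, with the aim of avoiding the cost of kernel derivatives. In this paper, we use the fact that their regression needs no coordinates. We show that, under the smoothness conditions in the abstract, not knowing the manifold costs nothing in the rate. For $s>4+d/4$ it costs nothing in the constant either.

There are three difficulties. First, the optimal bandwidth depends on the unknown curvature, which the regression slope captures automatically. Second, the MISE is an integral against an unknown volume measure, which we recover from the regression intercept. Third, the Euclidean rate relies on a cancellation of bias that is usually obtained from Parseval's identity. Lemma 2, our main tool, proves this cancellation for kernels of the ambient distance on a manifold of finite smoothness.

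Section 2 describes the model. Section 3 constructs and analyzes the estimator, and Section 4 proves matching upper and lower bounds for the bandwidth. Section 5 gives examples, and Section 6 lists what remains open.

## 2 SETTING AND MOTIVATION

For $t>0$, the space $C^t$ consists of functions with bounded derivatives up to order $k=\lceil t\rceil-1$, those of order $k$ being Hölder with exponent $t-k$. Fix $1\le d<D$, $s>2$ and $\Lambda>1$.

Let $M\subset\mathbb R^D$ be compact. We assume that any point of $M$ can be moved rigidly to the origin so that, within the ball of radius $1/\Lambda$, $M$ coincides with the graph of a map $\gamma:\mathbb R^d\to\mathbb R^{D-d}$ satisfying
$$\gamma(0)=0,\qquad \nabla\gamma(0)=0,\qquad \|\gamma\|_{C^{s+1}}\le\Lambda .$$
For $t\le s$, the $C^t$ norm of a function on $M$ is the supremum over these charts of the least $C^t(\mathbb R^d)$ norm of an extension. Shrinking the balls by a fixed factor gives an equivalent norm. Integrals written without a differential are over $M$ with respect to volume.

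Let $\Delta$ be the Laplace–Beltrami operator, $\mathrm{II}$ the second fundamental form, and $H$ its trace. Define
$$\mathcal Au=\Delta u+\Big(\tfrac12|\mathrm{II}|^2-\tfrac14|H|^2\Big)u,\qquad \theta=\int(\mathcal Af)^2 .$$
The class $\mathcal F$ consists of the pairs $(M,f)$ in which $f$ is a probability density on $M$ with
$$\|f\|_{C^s}\le\Lambda,\qquad f\ge1/\Lambda,\qquad \theta\ge1/\Lambda. \tag{1}$$
We observe $X_1,\dots,X_n$ i.i.d. from the law $P$ with density $f$. The constants $c,C>0$ may change from line to line. They and all order symbols are uniform over $\mathcal F$, unless a pair $(M,f)$ has been fixed.

A *smooth kernel* is a function $L(z)=\ell(|z|^2)$ with $\ell$ a Schwartz function. Write
$$\mu_j(L)=\int_{\mathbb R^d}|z|^{2j}L(z)\,dz,\qquad L_hu(x)=h^{-d}\int L\Big(\frac{x-\cdot}{h}\Big)u .$$
The smooth kernel $\dot L=-d\,L-z\cdot\nabla L$ satisfies $h\partial_hL_h=\dot L_h$ and $\mu_j(\dot L)=2j\mu_j(L)$.

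The limit in the next lemma is known (see, e.g., Hein et al. 2007). We give the proof because it is needed later.

**Lemma 1** Let $L$ be a smooth kernel, $0<h\le1$, $0<t\le s$ and $\|u\|_{C^t}\le1$. Then
$$\|L_hu\|_{C^t}\le C,\qquad \|L_hu-\mu_0(L)u\|_\infty\le Ch^{\min(t,2)}.$$
If $t>2$, then $h^{-2}(L_hu-\mu_0(L)u)$ is bounded in $C^{t-2}$ and converges uniformly to $\mu_1(L)\mathcal Au/(2d)$ as $h\to0$.

*Proof.* Work in a chart, at points in the ball of half the radius. Replace $M$ by the whole graph and $u$ by its extension. This changes $L_hu$ by a function whose $C^s$ norm is $O(h^k)$ for every $k$. Put $G=\nabla\gamma$, $J=\det(I+G^\top G)^{1/2}$ and $F=uJ$. Then $L_hu$ becomes
$$T(x,h)=\int_{\mathbb R^d}\ell\Big(|z|^2+\Big|\int_0^1G(x+\tau hz)z\,d\tau\Big|^2\Big)F(x+hz)\,dz. \tag{2}$$
This function is defined for $h\in[-1,1]$, is even in $h$, and is bounded in $C^t$ jointly in $(x,h)$. A linear change of variables gives $T(x,0)=\mu_0(L)u(x)$. The first two bounds follow. For $t>2$,
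$$h^{-2}\big(T(x,h)-T(x,0)\big)=\int_0^1(1-\tau)\,\partial_h^2T(x,\tau h)\,d\tau,$$
which gives the $C^{t-2}$ bound and uniform convergence.

We identify the limit at the center of the chart. There $\gamma(y)=\frac12\mathrm{II}(y,y)+O(|y|^3)$ and $J(y)=1+\frac12|\mathrm{II}(y,\cdot)|^2+O(|y|^3)$. The coefficient of $h^2$ is therefore
$$\frac{\mu_1(L)}{2d}\big(\Delta u+|\mathrm{II}|^2u\big)+\frac u4\int_{\mathbb R^d}\ell'(|z|^2)|\mathrm{II}(z,z)|^2\,dz.$$
Integration by parts shows that the last integral equals $-\mu_1(L)(|H|^2+2|\mathrm{II}|^2)/(2d)$. □

Fix a smooth kernel $K\ge0$ with $\mu_0(K)=1$, such as the Gaussian. Put $R(K)=\mu_0(K^2)$ and $\sigma^2=\mu_1(K)/d$. The estimator
$$\hat f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad x\in M,$$
has
$$\mathrm{MISE}(h)=\int(K_hf-f)^2+\frac1{nh^d}\int(K^2)_hf-\frac1n\int(K_hf)^2. \tag{3}$$
By Lemma 1, this equals $(1+o(1))\{h^4\sigma^4\theta/4+R(K)/(nh^d)\}$ uniformly for $0<h\le1/\log n$. The expression in braces is minimized by
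$$h_{\rm opt}=\Big(\frac{d\,R(K)}{n\sigma^4\theta}\Big)^{1/(d+4)}. \tag{4}$$

Let $h_{\rm MISE}$ be a minimizer of (3) over $(0,1/\log n]$. We restrict to small bandwidths because, on a curved manifold, a fixed bandwidth can be unbiased by accident. The expansion shows that $h_{\rm MISE}/h_{\rm opt}\to1$, so $\mathrm{MISE}'(h_{\rm MISE})=0$ for large $n$. Our targets are $h_{\rm opt}$ and $h_{\rm MISE}$.

## 3 PLUG-IN KERNEL DENSITY ESTIMATOR FROM DISTANCES

Algorithm 1 outlines the method, and the formulas follow it.

> **Algorithm 1** Bandwidth Perturbation on an Unknown Manifold
>
> **Input:** the distances $|X_i-X_j|$, the dimension $d$, the kernel $K$, a pilot scale $g$, and positive integers $m,q$.
>
> **Parameter estimation:** form $Q=q+4$ disjoint folds $I_1,\dots,I_Q$ of size $N=\lfloor n/Q\rfloor$. Fit (5) on each fold, compute $\hat S_{jk}$ and $\hat S_j$ from (7), and set $\hat\theta=4d^2\hat S_{11}$.
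>
> **Bandwidth selection:** let $h_{\rm BP}$ be (4) with $\max(\hat\theta,1/n)$ in place of $\theta$. Let $\tilde h_{\rm BP}$ minimize (8) over $[h_{\rm BP}/2,2h_{\rm BP}]$.
>
> **Output:** $h_{\rm BP}$, $\tilde h_{\rm BP}$, and the estimator $\hat f_h$ at either bandwidth.

Fix a $C^\infty$ perturbation density $\phi$ supported in $[1/2,1]$, and let $\nu_d$ be the volume of the unit ball of $\mathbb R^d$. The rectangular kernel estimate from fold $l$ is
$$y^{(l)}(x,r)=\frac{\#\{i\in I_l:|X_i-x|\le r\}}{N\nu_dr^d}.$$
Let $\hat\beta_0^{(l)}(x),\dots,\hat\beta_m^{(l)}(x)$ minimize
$$\int_{1/2}^1\Big(y^{(l)}(x,gv)-\sum_{j=0}^m\frac{d}{d+2j}(gv)^{2j}\beta_j\Big)^2\phi(v)\,dv. \tag{5}$$
This is the regression of Li et al. (2023), with a higher degree and with the perturbation integrated out. Combining bandwidths to cancel bias is a form of Richardson extrapolation, also used by Sricharan et al. (2013) and Berenfeld and Hoffmann (2021).

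Let $p_0,\dots,p_m$ be the basis dual in $L^2(\phi)$ to the functions $\frac d{d+2j}v^{2j}$, $0\le j\le m$. The normal equations give
$$\hat\beta_j^{(l)}(x)=\frac1{Ng^{d+2j}}\sum_{i\in I_l}L^{[j]}\Big(\frac{x-X_i}g\Big),\qquad L^{[j]}(z)=\frac1{\nu_d}\int_{|z|}^\infty \frac{p_j(v)\phi(v)}{v^d}\,dv. \tag{6}$$
Each $L^{[j]}$ is constant near the origin and is a smooth kernel supported in the unit ball. By Fubini's theorem, $\mu_k(L^{[j]})=\mathbf 1\{j=k\}$ for $0\le j,k\le m$.

To turn sample averages into volume integrals, we need a nearly unbiased estimate of $1/f$. With the empty product equal to one, put
$$\tilde w=\frac1{\max(\hat\beta_0^{(4)},1/n)},\qquad \hat w=\tilde w\sum_{k=4}^{Q}\prod_{l=5}^{k}\big(1-\tilde w\hat\beta_0^{(l)}\big).$$
For $1\le j,k\le m$, define $\hat S_{jk}$ and $\hat S_j$ by averaging
$$\frac1N\sum_{i\in I_1}\big(\hat\beta_j^{(2)}\hat\beta_k^{(3)}\hat w\big)(X_i)\qquad\text{and}\qquad\frac1N\sum_{i\in I_1}\big(\hat\beta_j^{(2)}\hat w\big)(X_i) \tag{7}$$
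over the $Q$ cyclic relabelings of the folds. The use of a separate fold for each factor follows Newey and Robins (2018). In the spirit of Hall et al. (1991), we estimate the MISE by the higher-order expansion
$$\hat{\mathcal E}(h)=\sum_{j,k=1}^m\mu_j(K)\mu_k(K)\hat S_{jk}h^{2j+2k}+\frac1{nh^d}\Big(R(K)+\sum_{j=1}^m\mu_j(K^2)\hat S_jh^{2j}\Big). \tag{8}$$

The two independent slopes in (7) matter even on the line. Li et al. (2023) integrate the square of a single slope. If their bandwidths are $g$ times i.i.d. draws from $\phi$, that slope is $(ng^3)^{-1}\sum_iY_n((x-X_i)/g)$. The kernel $Y_n$ depends only on the draws and converges in $L^2$ to a nonzero limit. In the integrated square, the off-diagonal terms have nonnegative mean and the diagonal terms total $\|Y_n\|_2^2/(ng^5)$. At their choice $g=n^{-2/9}$ this diverges, contrary to their Theorem 1. We therefore use their idea but none of their theorems.

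We now bound the bias. A pointwise estimate like the first one below appears in Berenfeld and Hoffmann (2021). The second estimate, which gains another factor $h^{s-2}$, is the one that yields the optimal rate.

**Lemma 2** Let $m\ge s$, and let $L$ be a smooth kernel with $\mu_0(L)=\dots=\mu_m(L)=0$. For $0<h\le1$,
$$\|L_hf\|_\infty\le Ch^s,\qquad\Big|\int u\,L_hf\Big|\le Ch^{2s-2}\|u\|_{C^{s-2}}.$$

*Proof.* We use (2) with $F=fJ$.

*Pointwise bound.* Suppose first that $\gamma$ and $F$ have bounded derivatives of all orders. By the Morse lemma, $|y-x|^2+|\gamma(y)-\gamma(x)|^2$ equals $|w|^2$ in suitable smooth coordinates $w$ near $y=x$. Up to an error smaller than every power of $h$, we then have $T(x,h)=\int_{\mathbb R^d} L(w)\tilde F(hw)\,dw$ for some $\tilde F\in C_c^\infty$. The radial kernel $L$ annihilates polynomials of degree at most $2m+1$. Hence
$$\partial_h^kT(x,0)=0\qquad(0\le k\le2m). \tag{9}$$
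For $G,F\in C^s$ and $k<s$, the derivative $\partial_h^kT(x,0)$ depends only on the derivatives of $G$ and $F$ at $x$ up to order $k$. These can be matched by smooth $\gamma$ and $F$. Thus (9) persists for $k<s$, and $|T(x,h)|\le C|h|^s$.

*Decomposition of the integral.* Let $\|u\|_{C^{s-2}}\le1$. Since $M$ has volume at most $\Lambda$, a partition of unity with boundedly many terms reduces the problem to $u$ supported in a half-radius chart. Put $U=uJ$. We must bound
$$\Phi(\eta;U,F,G)=\int_{\mathbb R^d}U(x)T(x,\eta)\,dx$$
at $\eta=h$. The entries $U,F,G$ have smoothness indices $s-2,s,s$.

Let $U_i,F_i,G_i$ be their mollifications at scale $\delta_i=2^{-i}$, using a $C_c^\infty$ mollifier whose moments of orders $1,\dots,m$ vanish. Each $G_i$ is again a gradient. For an entry $W$ of index $a$,
$$\|W_i-W\|_\infty\le C\delta_i^a,\qquad\|W_i\|_{C^a}\le C,\qquad\|\nabla^kW_i\|_\infty\le C_k\delta_i^{-(k-a)_+}.$$
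Choose $I$ with $h\le\delta_I<2h$. Pass from $(U_0,F_0,G_0)$ through the successive levels to $(U_I,F_I,G_I)$, and then to $(U,F,G)$, changing one entry at each step. By (9), $|\Phi(h;U_0,F_0,G_0)|\le Ch^{2m}$.

*One step.* Let $\Psi(\eta)$ be the change in $\Phi$ at one step, and let $V$ be the increment of the entry that changes. If this entry is $U$ or $F$, the integrand of $\Psi$ contains the factor $V(x)$ or $V(x+\eta z)$. If it is $G$, write $U,F,G$ for the current entries and put
$$\Gamma_\lambda=\int_0^1(G+\lambda V)(x+\tau'\eta z)z\,d\tau'.$$
Then
$$\Psi(\eta)=\int_0^1\!\!\int_0^1\!\!\iint2U(x)F(x+\eta z)\,\ell'(|z|^2+|\Gamma_\lambda|^2)\;\Gamma_\lambda\cdot V(x+\tau\eta z)z\;dx\,dz\,d\tau\,d\lambda.$$
In all three cases there is an explicit factor $V(x+\tau\eta z)$. Substitute $x-\tau\eta z$ for $x$. This factor is then free of $\eta$, so derivatives in $\eta$ fall only on the other factors.

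Let $a$ be the index of the changed entry and $a'$ the least index among the other factors. We have $(a,a')=(s-2,s)$ when $U$ changes, and $(a,a')=(s,s-2)$ otherwise. In either case $a+a'=2s-2$. In the bounds below, the $x$ integral is over a set of bounded volume and the integrand decreases rapidly in $z$.

*Summation.* Consider a step between levels $i$ and $i+1$. The $2m$-th derivative of the other factors is a sum of products of derivatives of entries, whose orders $k_r$ add up to $2m$. Since $\sum_r(k_r-a')_+\le2m-a'$, we obtain $|\Psi^{(2m)}|\le C\delta_i^{a+a'-2m}$. By (9) and Taylor's theorem,
$$|\Psi(h)|\le Ch^{2m}\delta_i^{2s-2-2m}.$$
These bounds sum over $i<I$ to at most $Ch^{2s-2}$.

For the last three steps, $\|V\|_\infty\le Ch^a$ and the other factors are bounded in $C^{a'}$. Hence $\|\Psi\|_{C^{a'}[-1,1]}\le Ch^a$. The pointwise bound gives $\Psi(\eta)=O(|\eta|^s)$, so the derivatives of $\Psi$ of order less than $a'\le s$ vanish at zero. Therefore $|\Psi(h)|\le Ch^{a+a'}=Ch^{2s-2}$. □

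From now on $m\ge s$ and $g\to0$. Put $B=\mathcal Af/(2d)$, which is bounded in $C^{s-2}$, and $b_j=\mathbb E\hat\beta_j^{(l)}=g^{-2j}L^{[j]}_gf$. The two estimates of Lemma 2 are combined in the norm
$$\|v\|_g=\|v\|_\infty+g^{2-s}\sup_{\|u\|_{C^{s-2}}\le1}\Big|\int uv\Big|.$$

**Lemma 3**

(a) We have $\|b_0-f\|_g\le Cg^s$ and $\|b_1-B\|_g\le Cg^{s-2}$. For every smooth kernel $L$ and $h\le g$,
$$\Big\|h^{-2}\big(L_hf-\mu_0(L)f\big)-\sum_{j=1}^m\mu_j(L)h^{2j-2}b_j\Big\|_g\le Cg^{s-2}.$$

(b) If $A,A'$ are bounded in $C^{s-2}$ and $\|a-A\|_g+\|a'-A'\|_g\le Cg^{s-2}$, then
$$\int aa'f/b_0=\int AA'+O(g^{2s-4}).$$

*Proof.* For the kernels of Lemma 2, $\|L_\eta f\|_g\le C\eta^s$ whenever $\eta\le g$. Put $b_{j,\eta}=\eta^{-2j}L^{[j]}_\eta f$. Then
$$\eta\,\partial_\eta b_{j,\eta}=\eta^{-2j}\big(\dot L^{[j]}-2jL^{[j]}\big)_\eta f,$$
and the kernel on the right has $\mu_0=\dots=\mu_m=0$. Consequently
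$$\|b_j-b_{j,h}\|_g\le C\int_h^g\eta^{s-2j-1}\,d\eta.$$
By Lemma 1, $b_{0,h}\to f$ and $b_{1,h}\to B$ uniformly as $h\to0$. This proves the first two bounds. Integrating over $(0,h)$ instead gives $\|b_{0,h}-f\|_g\le Ch^s$. For $j\ge1$, the last display also gives $h^{2j-2}\|b_j-b_{j,h}\|_g\le Cg^{s-2}$. Applying Lemma 2 at scale $h$ to $L-\sum_{j=0}^m\mu_j(L)L^{[j]}$ completes (a).

For (b), write $f/b_0=1-(b_0-f)/f+O(g^{2s})$ and expand the product. A term with one error pairs it with a function bounded in $C^{s-2}$, and is $O(g^{2s-4})$ by the definition of $\|\cdot\|_g$. A term with two or more errors is $O(g^{2s-4})$ in the supremum norm. □

Define
$$S_{jk}=\int \frac{b_jb_kf}{b_0},\qquad S_j=\int \frac{b_jf}{b_0},\qquad r_n=\frac1{ng^{4+d/2}},\qquad e_n=n^{-1/2}+g^{2s-4}+r_n.$$

**Theorem 1** Suppose $s>2$, $m\ge s$, $g\to0$ and $(ng^d)^q\ge n$. Uniformly over $\mathcal F$, the root mean squares of
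$$\hat\theta-\theta,\qquad g^{2j+2k-4}(\hat S_{jk}-S_{jk}),\qquad g^{2j-2}(\hat S_j-S_j)$$
are $O(e_n)$. If also $s>4$ and $g^{2s-4}+r_n=o(n^{-1/2})$, then for each $(M,f)\in\mathcal F$,
$$\hat\theta-\theta=\frac2n\sum_{i=1}^n\big(\mathcal A^2f(X_i)-\theta\big)+o_p(n^{-1/2}). \tag{10}$$

*Proof.* Lemma 3 gives $4d^2S_{11}=\theta+O(g^{2s-4})$. It remains to treat the random errors, and we begin with one labeling of the folds.

Put $a=g^{2j-2}b_j$ and $a'=g^{2k-2}b_k$, and let
$$\xi=g^{2j-2}\hat\beta_j^{(2)}-a,\qquad\xi'=g^{2k-2}\hat\beta_k^{(3)}-a',\qquad\xi_l=\hat\beta_0^{(l)}-b_0.$$
For $\hat S_j$, take $a'=1$ and $\xi'=0$. By Lemma 1, the functions $a,a',1/b_0$ are bounded in $C^{s-2}$ for large $n$.

*The weight.* Let $\varepsilon=(ng^d)^{-1/2}\le n^{-1/(2q)}$. Balls of radius $g$ have probability $O(g^d)$. By Rosenthal's inequality, $\xi_l(x)$, $g^2\xi(x)$ and $g^2\xi'(x)$ are $O(\varepsilon)$ in every $L^p$, $p<\infty$, uniformly in $x$.

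The event $\xi_4<-b_0/2$ thus has probability smaller than every power of $n$. Since $\tilde w\le n$, it follows that $\tilde w=1/b_0+O(\varepsilon)$ in every $L^p$. Each factor $1-\tilde w\hat\beta_0^{(l)}$ is then $O(\varepsilon)$, and
$$\hat w=2\tilde w-\tilde w^2\hat\beta_0^{(5)}+O(\varepsilon^2)=\frac1{b_0}-\frac{\xi_5}{b_0^2}+O(\varepsilon^2)$$
in every $L^p$. Independence of the folds also gives
$$\mathbb E\hat w=\frac{1-\mathbb E(1-\tilde wb_0)^{q+1}}{b_0}=\frac1{b_0}+O(\varepsilon^{q+1}),\qquad \varepsilon^{q+1}\le n^{-1/2}\varepsilon\le r_n.$$

We can therefore write $(a+\xi)(a'+\xi')\hat w=aa'/b_0+W+Z$, where
$$W=\frac{a'\xi+a\xi'}{b_0}-\frac{aa'\xi_5}{b_0^2},\qquad\mathbb EW^2\le \frac{C\varepsilon^2}{g^4},\qquad\mathbb EZ^2\le \frac{C\varepsilon^4}{g^8},\qquad|\mathbb EZ|\le Cr_n.$$
The last bound uses the independence of $\xi,\xi',\hat w$. With $P_l$ the empirical law of fold $l$, the normalized error of (7) is
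$$(P_1-P)(aa'/b_0)+PW+PZ+(P_1-P)(W+Z). \tag{11}$$

*The remainders.* Conditioning on the other folds shows that the last term of (11) has second moment at most $Cn^{-1}\varepsilon^2g^{-8}=Cr_n^2$.

To bound $PZ$, censor each observation by replacing it with a fixed symbol if it lies farther than $g$ from $x$. Then $Z(x)$ is a function of the censored observations. Let $|x-y|>2g$. Up to additive constants, a function $u$ of one observation censored at $x$ and a function $v$ of the same observation censored at $y$ have disjoint supports, each of probability $O(g^d)$. By the Cauchy–Schwarz inequality,
$$|\mathrm{Cov}(u,v)|=|Pu\,Pv|\le Cg^d(\mathrm{Var}\,u\;\mathrm{Var}\,v)^{1/2}.$$
For a sequence of independent pairs, the maximal correlation between the two coordinate sequences is the largest maximal correlation of a single pair (Witsenhausen 1975). Hence $|\mathrm{Cov}(Z(x),Z(y))|\le Cg^d\varepsilon^4g^{-8}$. The pairs with $|x-y|\le2g$ have $P\otimes P$ measure $O(g^d)$. Thus
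$$\mathrm{Var}(PZ)\le Cg^d\varepsilon^4g^{-8}=Cr_n^2.$$

*The linear terms.* Since the kernels are symmetric,
$$PW=(P_2-P)\,g^{-2}L_g^{[j]}\Big(\frac{a'f}{b_0}\Big)+(P_3-P)\,g^{-2}L_g^{[k]}\Big(\frac{af}{b_0}\Big)-(P_5-P)\,L_g^{[0]}\Big(\frac{aa'f}{b_0^2}\Big), \tag{12}$$
with the middle term absent for $\hat S_j$. By Lemma 1 with $t=s-2$, the three functions are bounded by $C(1+g^{s-4})$. Since $n^{-1/2}g^{s-4}\le(g^{2s-4}r_n)^{1/2}$, the first two terms of (11) are $O(e_n)$ in $L^2$. Averaging over labelings preserves these bounds and proves the first assertion.

Now let $s>4$ and $j=k=1$. We have $b_1f/b_0=B+O(g^{s-2})$ uniformly, and $B\in C^{s-2}$ with $s-2>2$. By Lemma 1, the first two functions in (12) converge uniformly to $\mathcal A^2f/(4d^2)$. The third converges to $B^2/f$, and so does $aa'/b_0$.

Cyclic averaging replaces every $P_l$ by the empirical law of all $QN$ points, so the two terms in $B^2/f$ cancel. Finally, $P\mathcal A^2f=\theta$ by Green's formula, and the fewer than $Q$ unused points are negligible. This proves (10). □

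The last cancellation explains why the unknown volume measure has no first-order cost. The fluctuation of the evaluation points is offset by the fluctuation of their weights.

## 4 CONVERGENCE RATE AND EFFICIENCY OF BANDWIDTH ESTIMATE

Put
$$\rho_n=n^{-1/2}+n^{-4(s-2)/(4s+d)}.$$

**Theorem 2** Suppose $s>\max(2,d/4)$. Take $m\ge s$, $q>(4s+d)/(4s-d)$ and $g=n^{-2/(4s+d)}$.

(i) Uniformly over $\mathcal F$, $h_{\rm BP}/h_{\rm opt}-1=O_p(\rho_n)$.

(ii) If $s>2+d/4$, then uniformly over $\mathcal F$, $\tilde h_{\rm BP}/h_{\rm MISE}-1=O_p(\rho_n)$.

(iii) If $s>4+d/4$, then for each $(M,f)\in\mathcal F$ both relative errors, multiplied by $\sqrt n$, converge in law to
$$N\Big(0,\ \frac{4\,\mathrm{Var}[\mathcal A^2f(X_1)]}{(d+4)^2\theta^2}\Big).$$
This is the efficiency bound for regular estimators when $M$ is known and $f$ ranges over positive $C^s$ densities. The same limit holds for the tuning $g=n^{-1/(d+8)}\log n$, $m=q=\lfloor5+d/4\rfloor$, which does not involve $s$.

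All three statements remain true when $d$ is replaced by the distance-based estimate given in the proof.

*Proof.* The conditions of Theorem 1 hold, and $e_n\asymp\rho_n$. By (4),
$$\log\frac{h_{\rm BP}}{h_{\rm opt}}=-\frac{\hat\theta-\theta}{(d+4)\theta}+O_p(e_n^2), \tag{13}$$
which proves (i).

For (ii), consider any tuning that satisfies the conditions of Theorem 1 together with
$$\kappa:=(h_{\rm opt}/g)^2=O(n^{-c}),\qquad e_n=O(\rho_n\log^Cn).$$
The stated tuning qualifies when $s>2+d/4$. We show that
$$\log\frac{\tilde h_{\rm BP}}{h_{\rm MISE}}=\log\frac{h_{\rm BP}}{h_{\rm opt}}+O_p(g^{2s-4})+o_p(\rho_n). \tag{14}$$

Let $\mathcal H=[h_{\rm opt}/4,4h_{\rm opt}]$, and let $\mathcal E$ be (8) with the hats removed. Put $L=K^2$ and $V=\dot L-d\,L$, so that $\mu_j(V)=(2j-d)\mu_j(K^2)$. Differentiating (3) gives
$$h\,\mathrm{MISE}'(h)=2\int(K_hf-f)\dot K_hf+\frac1{nh^d}\int V_hf-\frac2n\int K_hf\,\dot K_hf.$$
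The last term is $O(h^2/n)$, which is $O(h^4n^{-3/5})$ on $\mathcal H$. For the other two, apply Lemma 3(b) with
$$(A,A')=\big(h^{-2}(K_hf-f),\,h^{-2}\dot K_hf\big)\quad\text{and}\quad(A,A')=\big(h^{-2}(V_hf-\mu_0(V)f),\,1\big).$$
These functions are bounded in $C^{s-2}$ by Lemma 1. As approximations we take the sums in Lemma 3(a), and $a'=1$ in the second case. The result is
$$h^{-3}\mathrm{MISE}'(h)=h^{-3}\mathcal E'(h)+O(g^{2s-4}+n^{-3/5})\qquad(h\in\mathcal H).$$

Put $\psi(h)=\sigma^{-4}h^{-3}\hat{\mathcal E}'(h)$. By Theorem 1, the error of each estimated coefficient other than $\hat S_{11}$ contributes $O_p(\kappa e_n)$ to $\psi$ on $\mathcal H$. Since $\mathrm{MISE}'(h_{\rm MISE})=0$,
$$\psi(h_{\rm MISE})=\hat\theta-\theta+O_p(g^{2s-4})+o_p(\rho_n). \tag{15}$$

Moreover, $\psi(h)$ equals $\hat\theta-\theta(h_{\rm opt}/h)^{d+4}$ plus finitely many multiples of powers of $h$, each of which is $O_p(\kappa)$ on $\mathcal H$. Hence, uniformly on $\mathcal H$,
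$$h\psi'(h)=(d+4)\theta(h_{\rm opt}/h)^{d+4}+O_p(\kappa).$$
With probability tending to one, $\psi$ is therefore increasing on $\mathcal H$ and has a single zero there. This zero is $h_{\rm opt}(1+O_p(n^{-c}))$, so it equals $\tilde h_{\rm BP}$. By (15), $h_{\rm MISE}$ is also within a factor $1+O(n^{-c})$ of $h_{\rm opt}$. The mean value theorem in $\log h$ gives
$$\log\frac{\tilde h_{\rm BP}}{h_{\rm MISE}}=-\big(1+O_p(n^{-c})\big)\frac{\psi(h_{\rm MISE})}{(d+4)\theta}.$$
Together with (13) and (15), this proves (14) and (ii).

For (iii), both tunings satisfy the preceding conditions and have $g^{2s-4}+r_n=o(n^{-1/2})$. For the second tuning, we first replace $s$ by $\min(s,m)>4+d/4$ and enlarge $\Lambda$. The limit law follows from (10), (13) and (14).

To prove efficiency, fix $M$ and consider the paths $f(1+\tau u)$ with $u\in C^s$ and $Pu=0$. The derivative of $\theta$ at $\tau=0$ is
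$$2\int\mathcal Af\,\mathcal A(fu)=2P[u\,\mathcal A^2f].$$
These scores are dense in the mean-zero subspace of $L^2(P)$, so $2(\mathcal A^2f-\theta)$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and attains the convolution bound (van der Vaart 1998, Lemma 25.23). Thus $\hat\theta$ and $h_{\rm BP}$ are efficient. By (14), any estimator $\hat h$ of $h_{\rm MISE}$ yields the estimator $\hat h\,h_{\rm BP}/\tilde h_{\rm BP}$ of $h_{\rm opt}$, with the same logarithmic error up to a uniform $o_p(n^{-1/2})$. The bound therefore applies to $h_{\rm MISE}$ too.

Finally, we estimate $d$ by comparing two scales, as in Farahmand et al. (2007). Count the observations within distances $2/\log n$ and $1/\log n$ of $X_1$, and let $\hat d$ be the positive integer nearest to the binary logarithm of the ratio of the counts. A ball of radius $r\to0$ centered at $x\in M$ has probability $\nu_dr^df(x)(1+o(1))$, uniformly. Chebyshev's inequality gives $\mathbb P(\hat d=d)\to1$ uniformly over $\mathcal F$. □

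The next theorem shows that knowing $M$ cannot improve the rate. Its proof adapts the random-sign construction of Bickel and Ritov (1988).

**Theorem 3** Let $s>2$, and let $(M,f_0)\in\mathcal F$ satisfy the inequalities (1) strictly. There is $c>0$ such that, for all large $n$ and every selector $\hat h>0$, which may depend on $M$,
$$\sup_{f:\,(M,f)\in\mathcal F}\mathbb P_f\big(|\log(\hat h/h_{\rm opt})|\ge c\rho_n\big)\ge c.$$
If $s>2+d/4$, the same holds with $h_{\rm MISE}$ in place of $h_{\rm opt}$.

*Proof.* Since $\theta$ is bounded above and away from zero, the first claim reduces by (4) to a lower bound for estimating $\theta$.

Fix a nonzero $C^\infty$ function $\varphi$ of integral zero, supported in the unit ball of $\mathbb R^d$. In a small fixed ball at the center of one chart, choose of order $\delta^{-d}$ points $x_k$ at mutual distances at least $3\delta$. Put
$$\varphi_k(x)=\varphi((x-x_k)/\delta)/J(x).$$
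These functions have disjoint supports and integrate to zero on $M$. On this ball the principal part of $\mathcal A$ is close to the Euclidean Laplacian, so $\int(\mathcal A\varphi_k)^2\ge c\delta^{d-4}$ for small $\delta$.

Take $\delta=n^{-2/(4s+d)}$, and for signs $\omega_k=\pm1$ let
$$f_\omega=f_0+\alpha\delta^s\sum_k\omega_k\varphi_k.$$
For small fixed $\alpha$ and large $n$, all pairs $(M,f_\omega)$ belong to $\mathcal F$. The difference $\theta(f_\omega)-\theta(f_0)$ is a term odd in $\omega$ plus $\alpha^2\delta^{2s}\sum_k\int(\mathcal A\varphi_k)^2$. For at least half of the sign vectors it is therefore at least $t_n=c\alpha^2\delta^{2s-4}$.

Put $\lambda_k=\alpha^2\delta^{2s}\int\varphi_k^2/f_0\le C\alpha^2\delta^{2s+d}$. The chi-square divergence of the uniform mixture of the laws $P_{f_\omega}^n$ from $P_{f_0}^n$ satisfies
$$1+\chi^2=\mathbb E_{\omega,\omega'}\Big(1+\sum_k\omega_k\omega_k'\lambda_k\Big)^n\le\prod_k\cosh(n\lambda_k)\le e^{C\alpha^4}.$$
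For small $\alpha$, the total variation distance is at most $1/4$.

Consider the event that a given estimator is at most $\theta(f_0)+t_n/2$. If its complement has probability at least $1/8$ under $f_0$, the estimator errs by $t_n/2$ with that probability. Otherwise the event has probability at least $5/8$ under the mixture. It then has probability at least $1/8$ under some $f_\omega$ with $\theta(f_\omega)\ge\theta(f_0)+t_n$. This gives the second term of $\rho_n$.

For the first term, keep one function $\varphi_1$ at a fixed small $\delta$. The map $\tau\mapsto\theta(f_0+\tau\varphi_1)$ is a nonconstant quadratic polynomial, so its derivative is nonzero at some small $\tau_0$. At $\tau_0$ and $\tau_0+\alpha n^{-1/2}$, the values of $\theta$ differ by at least $c\alpha n^{-1/2}$, while $1+\chi^2\le e^{C\alpha^2}$. The same testing argument applies.

For $h_{\rm MISE}$, run Algorithm 1 with $m,q$ as in Theorem 2 and $g=n^{-2/(4s+d)}/\log n$. The whole remainder in (14) is then $o_p(\rho_n)$, uniformly over $\mathcal F$. Apply the first claim to $\hat h\,h_{\rm BP}/\tilde h_{\rm BP}$. □

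Table 1 compares the rates, each under the assumptions of its source. The condition $s>2+d/4$ in Theorem 2(ii) is exactly the range in which $\rho_n$ is faster than the cross-validation rate on a known sphere. For a positive $C^4$ density on an unknown closed $C^5$ curve, $\rho_n\asymp n^{-8/17}$. If we formally set $d=1$ and the curvature to zero, the variance in Theorem 2(iii) becomes the constant of Fan and Marron (1992).

Table 1: Relative convergence rates of bandwidth selectors.

| Selector | Sample space | Rate |
|---|---|---|
| Sheather and Jones (1991) | line | $n^{-5/14}$ |
| Fan and Marron (1992) | line | $n^{-1/2}$, efficient |
| Cross-validation (Chacón et al. 2026) | known sphere | $n^{-d/(2d+8)}$ |
| Cross-validation (Lee et al. 2026) | known manifold | limit in probability, no rate |
| Algorithm 1 | unknown manifold | $\rho_n$, efficient for $s>4+d/4$ |

## 5 EXAMPLES

We have not run simulations. The following examples are analytic.

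**Curvature cannot be ignored.** On the unit circle, let $f(t)=(1+a\cos t)/(2\pi)$ with $0<a<1$. Here $\mathcal Af=f''+f/4$, so
$$\theta=\frac{2+9a^2}{64\pi},\qquad\int(f'')^2=\frac{16a^2}{64\pi}.$$
The classical plug-in formula, supplied with the exact value of $\int(f'')^2$, misses $h_{\rm opt}$ by the factor $\{(2+9a^2)/(16a^2)\}^{1/5}$. At $a=0.1$ this factor is about $1.67$, and the asymptotic MISE roughly doubles. Algorithm 1 is not told that the data lie on a circle, yet
$$\sqrt n\Big(\frac{h_{\rm BP}}{h_{\rm opt}}-1\Big)\xrightarrow{d}N\Big(0,\frac{324\,a^2(2-a^2)}{25(2+9a^2)^2}\Big).$$

**Curvature need not be estimated at the same rate.** For $C^k$ manifolds, the minimax rate for the second fundamental form is $n^{-(k-2)/d}$ up to logarithms (Aamari and Levrard 2019). With $d=20$, $s=10$ and $k=s+1$, this is $n^{-9/20}$. The optimal bandwidth depends on that form, but $s>4+d/4$, so Algorithm 1 estimates it efficiently at rate $n^{-1/2}$.

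## 6 CONCLUSION

For positive $C^s$ densities on closed $C^{s+1}$ manifolds, bandwidth perturbation estimates $h_{\rm opt}$ from distances as well as any method that is given the manifold. This holds in rate for $s>\max(2,d/4)$ and in constant for $s>4+d/4$. For $s\le4+d/4$, our tuning requires $s$.

We have not determined the rate for $h_{\rm opt}$ when $2<s\le d/4$, where pilot neighborhoods contain only a bounded number of points on average. The rate for $h_{\rm MISE}$ when $s\le2+d/4$ is also not covered. Manifolds with boundary, noisy observations and finite-sample performance remain to be studied.
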